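\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Static}{\textnormal{\textsc{Static}}}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}

\title{Incremental $(k,z)$-Clustering on Graphs by Lazy Recomputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(k,z)$-clustering problem on a weighted undirected graph asks for $k$ centers that minimize the sum of the $z$-th powers of the vertex-to-center distances. Cruciani, Forster, and Skarlatos [ICALP 2026] showed that a constant-factor approximation can be maintained under edge insertions in total time $\tilde O(km^{1+o(1)}+k^{1+1/\lambda}m)$, for every constant $\lambda\ge1$. Their algorithm maintains a multi-level bicriteria solution and, on top of it, a dynamic spanner of a vertex-weighted instance.

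We give a short proof of their theorem that uses neither structure. Our algorithm samples $O(k\log n)$ vertices and reruns a static algorithm whenever the distance between two of them drops by a large constant factor. A union bound and the triangle inequality show that these reruns are frequent enough, and a girth argument shows that they are rare. The proof also works against an adaptive adversary, and it reduces the approximation ratio from $O(\lambda^{6z})$ to $O(\lambda^z)$. The bicriteria theorem of the same paper follows as a by-product.
\end{abstract}

\section{Introduction}

In center-based clustering, a data set is summarized by $k$ of its points, and every point pays according to its distance from the nearest of them. If it pays the $z$-th power of this distance, we obtain \emph{$(k,z)$-clustering}. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The problem is NP-hard, but on $n$ points with constant-time access to distances, a constant-factor approximation can be found in $\tilde O(nk)$ time~\cite{MP04}.

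\paragraph{Graph setting.}
When the metric is given by a graph with $n$ vertices, $m$ edges, and weights in $[1,W]$, the algorithm must also pay for computing distances. Thorup~\cite{Tho05} achieved a constant ratio for $k$-median in $\tilde O(m)$ time.\footnote{Throughout, $\tilde O(\cdot)$ suppresses factors polylogarithmic in $nW$.} For general $z$, a constant ratio is achieved in $\tilde O(m^{1+\epsilon})$ time by Dupr\'e la Tour and Saulpic~\cite{DS26}, in $m^{1+o(1)}$ time by Jiang, Jin, Lou, and Lu~\cite{JJLL25}, and in $\tilde O(m)$ time by Forster, Nazari, Rao, and Skarlatos~\cite{FNRS26}.

\paragraph{Dynamic $k$-clustering algorithms.}
Most dynamic algorithms insert and delete points of a fixed metric space (e.g.,~\cite{BCG24,BCF25}). An edge update changes the metric itself. This model was studied for $k$-center in~\cite{CFG24}. Cruciani, Forster, and Skarlatos~\cite{CFS26} then gave the first result for $(k,z)$-clustering, in the \emph{incremental} setting where edges are only inserted. To our knowledge, theirs is the only proof of that result so far. Most of it is devoted to keeping the internal state of the algorithm of Mettu and Plaxton~\cite{MP04} valid as distances shrink. This suggests a question.

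\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering Is it enough to rerun a static algorithm, as a black box, at a few well-chosen moments?}}
\end{center}

\subsection{Our Contributions}

We show that it is, and obtain a short proof of the main theorem of~\cite{CFS26}.

\begin{theorem}[cf.~{\cite[Theorem 1.2]{CFS26}}]\label{thm:main}
Fix constants $z\ge1$ and $\lambda\ge1$. For every $k\ge1$ and every weighted undirected graph undergoing edge insertions, a randomized algorithm explicitly maintains at most $k$ centers that, with high probability, form an $O(1)$-approximate $(k,z)$-clustering solution at all times. Its total update time is $\tilde O(km^{1+o(1)}+k^{1+1/\lambda}m)$, and its amortized update time is $\tilde O(kn^{o(1)}+k^{1+1/\lambda})$.
\end{theorem}

Our ratio is $O(\lambda^z)$ and holds against an adaptive adversary. In~\cite{CFS26} the ratio is $O(\lambda^{6z})$ and the adversary is oblivious. The proof does not need the other theorem of~\cite{CFS26}, on bicriteria approximation. We recover that theorem as well, with two fewer logarithmic factors in the number of centers.

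\begin{theorem}[cf.~{\cite[Theorem 1.1]{CFS26}}]\label{thm:bi}
In the same setting, a randomized algorithm with amortized update time $n^{o(1)}$ maintains, with high probability, an $(O(1),O(\log n\log nW))$-bicriteria approximate solution and assignment.
\end{theorem}

\paragraph{Comparison of the black boxes.}
We use two external results: incremental single-source shortest paths (SSSP) and static $(k,z)$-clustering. The proof in~\cite{CFS26} uses both, together with the dynamic spanner of~\cite{BKS12}. The SSSP algorithm is the same in the two proofs. For the static step, \cite{CFS26} extends the algorithm of~\cite{DS26} to vertex weights. We need no vertex weights, but we do need almost-linear time, which either~\cite{JJLL25} or~\cite{FNRS26} provides without modification.

\subsection{Structure of the Paper}
Section~\ref{sec:overview} outlines the argument, and Section~\ref{sec:prelim} fixes notation and tools. Section~\ref{sec:sample} proves a sampling lemma, from which Section~\ref{sec:main} derives Theorem~\ref{thm:main} and Section~\ref{sec:bi} derives Theorem~\ref{thm:bi}.

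\section{Technical Overview}\label{sec:overview}

\paragraph{The earlier approach.}
The first stage of~\cite{CFS26} maintains $O(\log n)$ levels, each with a sample, a radius, and a ball. When a radius shrinks, vertices move between levels in both directions. Controlling this movement takes two monotonicity invariants on the radii and a system of ``leaking sets'', and the Mettu--Plaxton lower bound on the optimum must then be adapted to the result. The second stage builds a weighted instance on the bicriteria centers, maintains a spanner of it, and solves that instance after every insertion.

\paragraph{Our approach.}
An insertion never increases the cost of a fixed solution $C$. So $C$ remains good until the optimum drops substantially, and it suffices to notice when this may have happened. Let $S$ consist of $C$ and $O(k\log n)$ vertices sampled in proportion to what they pay in $C$. We raise an \emph{alarm} when some distance within $S$ has dropped by a factor $\Theta(h)$ since the last alarm, where $h$ is a constant. At an alarm we run the static algorithm on the whole graph. If it halves the cost, we adopt its solution and draw a new sample. The analysis has two steps.
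\begin{enumerate}
\item \emph{Without an alarm, the optimum cannot drop much.} Move the current optimal centers to their nearest vertices in $S$. The resulting set served every vertex of $S$ well already at the last alarm. There are only $n^k$ candidates for this set, so what holds on the sample holds for all vertices, except some that carry a small fraction of the cost.
\item \emph{Alarms are rare.} The pairs that cause alarms at one distance scale form no short cycle, since the last pair of such a cycle would have been close already. Hence there are $\tilde O(k^{1+1/h})$ alarms.
\end{enumerate}

\paragraph{Origin of the ideas.}
Running an incremental SSSP algorithm from each of $\tilde O(k)$ vertices is taken from~\cite{CFS26}. Sampling in proportion to cost comes from $k$-means++~\cite{AV07} and from coreset constructions~\cite{FL11}. For a fixed metric, the fact that one batch of samples leaves a small additive error underlies $k$-means$\|$~\cite{BMV12,Roz20}, and Section~\ref{sec:bi} is an incremental version of that algorithm. The union bound is the Occam's razor argument~\cite{BEHW87}, and moving centers into a subset at a loss of a factor $2$ is standard~\cite{GMMO00}. The girth argument is the one that bounds the size of the greedy spanner~\cite{ADD93}. Handling an adaptive adversary by renewing the randomness whenever the output changes is the sketch switching of~\cite{BJWY20}. Our contribution is the alarm rule and its analysis, in particular Lemma~\ref{lem:sample}, which lets one sample compare two future metrics.

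\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CFS26}. The graph $G=(V,E,w)$ has $n$ vertices and weights in $[1,W]$, where $W$ is a known bound polynomial in $n$. The number $m\le n^2$ counts all edges, initial and inserted, and the amortized update time is the total time divided by $m$. Rounding the weights up changes distances by a factor of at most $2$, so we take them to be integers. We assume $k<n$, since otherwise $V$ is optimal. We also assume that $G$ is connected from the start; Section~\ref{sec:together} removes this assumption.

The adversary may choose each edge after seeing all previous outputs, but it sees nothing else of the execution. \emph{With high probability} means with probability $1-O(n^{-c})$, for an arbitrary fixed constant $c\ge1$.

Let $d_t$ be the shortest-path metric at \emph{time} $t$, that is, after $t$ insertions, and let $d_t(v,C)=\min_{x\in C}d_t(v,x)$. Note that $d_t\le d_\tau$ whenever $\tau\le t$. It is convenient to work with the $z$-th root of the objective.

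\begin{definition}[cost]
For a nonempty set $C\subseteq V$, let
\[
\cost_t(C)=\Big(\sum_{v\in V}d_t(v,C)^z\Big)^{1/z},\qquad\text{and let}\qquad \opt_t=\min_{1\le|C|\le k}\cost_t(C).
\]
A set $C$ is an $(\alpha,\beta)$-bicriteria approximate solution if $|C|\le\beta k$ and $\cost_t(C)^z\le\alpha\opt_t^z$. It is an $\alpha$-approximate solution if this holds with $\beta=1$. A map $\sigma\colon V\to V$ is an $(\alpha,\beta)$-bicriteria approximate assignment if $|\sigma(V)|\le\beta k$ and $\sum_v d_t(v,\sigma(v))^z\le\alpha\opt_t^z$.
\end{definition}

We omit the subscript for the current time. Every nonempty $C\ne V$ satisfies
\begin{equation}\label{eq:range}
1\le\cost(C)\le n^2W,
\end{equation}
and one run of Dijkstra's algorithm computes $\cost(C)$. Our two black boxes are the following.

\begin{lemma}[incremental SSSP {\cite[Theorem 1]{Liu25}}]\label{lem:sssp}
Given a source $x$, a deterministic algorithm explicitly maintains estimates $\delta_x(v)$ such that $d_t(x,v)\le\delta_x(v)\le2d_t(x,v)$ for all $v\in V$ at every time $t$. Its total time is $m^{1+o(1)}\log W$.
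\end{lemma}

Since the estimates are explicit, all their changes can be listed within the same time. The value of $m$ need not be known, as we can restart whenever the number of edges doubles.

\begin{lemma}[static clustering {\cite[Corollary 5.1]{JJLL25}}, also {\cite[Theorem 1.3]{FNRS26}}]\label{lem:static}
For every constant $z\ge1$ there are a constant $\rho\ge1$ and a randomized algorithm $\Static$ with the following guarantee. Given $k$ and a connected weighted graph with $m$ edges, it returns in time $m^{1+o(1)}$ a set $C$ of at most $k$ vertices, and $\cost(C)\le\rho\opt$ with high probability.
\end{lemma}

Keeping the best of $O(\log n)$ runs makes the failure probability any inverse polynomial. We make at most $m+1$ calls, each with fresh random bits, so with high probability all of them succeed. Finally, we recall a classical fact.

\begin{lemma}[Moore bound]\label{lem:moore}
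Let $h\ge1$ be an integer. A graph on $N$ vertices with no cycle of at most $2h$ edges has at most $N^{1+1/h}+N$ edges. Here two parallel edges count as a cycle.
\end{lemma}
\begin{proof}
Repeatedly delete a vertex of degree at most $N^{1/h}+1$. If every vertex gets deleted, the bound follows. Otherwise, more than $(N^{1/h})^h=N$ non-backtracking walks of $h$ edges start at any remaining vertex. Two of them have the same endpoint, and their union contains a cycle of at most $2h$ edges.
\end{proof}

\section{A Sampling Lemma for Shrinking Metrics}\label{sec:sample}

Let $C\ne V$ be a nonempty set of any size, and let $\eta\in(0,1)$ be a constant. The procedure $\Sample(C,\eta)$, called at time $t_0$, computes
\[
r(v)=d_{t_0}(v,C),\qquad R=\cost_{t_0}(C),\qquad p(v)=\big(r(v)/R\big)^z .
\]
It draws $q=\lceil\eta^{-z}(k+c+5)\ln n\rceil=O(k\log n)$ vertices independently from the distribution $p$, and returns the set $S$ consisting of $C$ and the drawn vertices. This takes $\tilde O(m)$ time.

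\begin{definition}[stability]
The set $S$ is $L$-stable from time $\tau$ to time $t$ if $d_\tau(x,y)\le L\,d_t(x,y)$ for all $x,y\in S$.
\end{definition}

\begin{lemma}\label{lem:sample}
Fix $L\ge1$, the time $t_0$, the set $C$, and the sequence of insertions, and then let $S=\Sample(C,\eta)$. With probability $1-O(n^{-c-1})$, the following holds for all $t_0\le\tau\le t$. If $S$ is $L$-stable from $\tau$ to $t$, then some $Y\subseteq S$ with $|Y|\le k$ satisfies
\[
\cost_\tau(Y)\le 2L\opt_t+3L\eta R .
\]
\end{lemma}
\begin{proof}
Fix $\tau$, $t$, and an optimal solution $X$ at time $t$. For each of the at most $n^k$ sets $Y\subseteq V$ with $1\le|Y|\le k$, define its \emph{bad} vertices as
\[
B_Y=\{v\in V: d_\tau(v,Y)>2L\,d_t(v,X)\}.
\]
These sets do not depend on the sample. If $p(B_Y)>\eta^z$, then $S$ misses $B_Y$ with probability at most $e^{-\eta^zq}\le n^{-k-c-5}$. Take a union bound over $Y$ and the $O(n^4)$ pairs $(\tau,t)$. With the stated probability, every $B_Y$ that is disjoint from $S$ has $p(B_Y)\le\eta^z$.

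Now suppose that $S$ is $L$-stable from $\tau$ to $t$. For $x\in X$, let $\pi(x)$ be a $d_t$-nearest vertex of $S$, and let $Y=\pi(X)$. Consider $s\in S$ and a $d_t$-nearest center $x\in X$. Since $d_t(x,\pi(x))\le d_t(x,s)$,
\begin{equation}\label{eq:onS}
d_\tau(s,Y)\le L\,d_t(s,\pi(x))\le2L\,d_t(s,x)=2L\,d_t(s,X).
\end{equation}
Thus $B_Y$ is disjoint from $S$, and so $\sum_{v\in B_Y}r(v)^z=p(B_Y)R^z\le(\eta R)^z$.

Every vertex $v$ has some $s\in C\subseteq S$ within distance $r(v)$ at time $t_0$, and hence also at times $\tau$ and $t$. By~\eqref{eq:onS},
\[
d_\tau(v,Y)\le r(v)+2L\,d_t(s,X)\le r(v)+2L\big(r(v)+d_t(v,X)\big).
\]
We use this bound for the bad vertices, and the definition of $B_Y$ for the others. For all $v\in V$, we get
\[
d_\tau(v,Y)\le2L\,d_t(v,X)+3L\,r(v)\,\mathbf 1[v\in B_Y].
\]
The triangle inequality for the $\ell_z$-norm completes the proof.
\end{proof}

\section{Incremental $(k,z)$-Clustering Algorithm on Graphs}\label{sec:main}

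In this section we prove Theorem~\ref{thm:main}. We fix the constants
\[
h=\lceil2\lambda\rceil,\qquad L=16h,\qquad \eta=\frac1{12\rho L}.
\]

\paragraph{State of the algorithm.}
Algorithm~\ref{alg} runs in \emph{phases}. Three objects stay fixed during a phase: the output $C$, its cost $R$ at the start of the phase, and the sample $S$. The algorithm also keeps an SSSP structure for each $x\in S$, and a snapshot $D$ of the distance estimates within $S$.

\begin{algorithm}[H]
\caption{Incremental $(k,z)$-Clustering}\label{alg}
\begin{algorithmic}[1]
\Function{Initialize}{$G$}
  \State \Call{Start-Phase}{$\Static(G)$}
\EndFunction
\Statex
\Function{Start-Phase}{$C'$}
  \State $C\gets C'$,\quad $R\gets\cost(C)$,\quad $S\gets\Sample(C,\eta)$
  \State Discard the old SSSP structures, and start one from each $x\in S$
  \State $D(x,y)\gets\delta_x(y)$ for all $x,y\in S$
\EndFunction
\Statex
\Function{Edge-Insertion}{$e$}
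  \State Insert $e$ into $G$ and into the SSSP structures
  \If{$\delta_x(y)<D(x,y)/(8h)$ for some $x,y\in S$}\label{line:test}\Comment{alarm}
    \State $D(x,y)\gets\delta_x(y)$ for all $x,y\in S$\label{line:copy}
    \State $C'\gets\Static(G)$
    \If{$\cost(C')\le R/2$} \Call{Start-Phase}{$C'$}
    \EndIf
  \EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Incremental Algorithm}

\begin{observation}\label{obs:phases}
There are $O(\log nW)$ phases.
\end{observation}
\begin{proof}
Each new phase at least halves $R$, and $1\le R\le n^2W$ by~\eqref{eq:range}.
\end{proof}

\subsubsection{Approximation Ratio}

\begin{lemma}\label{lem:ratio}
With high probability, at every time $t$ the output satisfies $\cost_t(C)\le8\rho L\opt_t$.
\end{lemma}
\begin{proof}
Consider a phase. Condition on the adversary's random bits and on the execution before the phase calls $\Sample$. The insertions that the adversary would make if the output stayed $C$ forever now form a fixed sequence, and the actual insertions of the phase are a prefix of it. So Lemma~\ref{lem:sample} applies to the phase. With high probability, its conclusion holds in all phases and all calls to $\Static$ succeed. Assume that this is the case.

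Consider the state once time $t$ has been processed. Let $\tau\le t$ be the last time at which $D$ was set; this happened in the current phase. No pair passes the test in Line~\ref{line:test} now, so for all $x,y\in S$,
\[
d_\tau(x,y)\le D(x,y)\le8h\,\delta_x(y)\le L\,d_t(x,y).
\]
Thus $S$ is $L$-stable from $\tau$ to $t$. At time $\tau$, the call to $\Static$ returned a solution of cost at least $R/2$, because that solution either started the phase or was rejected. Together with Lemma~\ref{lem:sample}, this gives
\[
\frac R{2\rho}\le\opt_\tau\le2L\opt_t+3L\eta R=2L\opt_t+\frac R{4\rho}.
\]
Hence $R\le8\rho L\opt_t$. Finally, $\cost_t(C)\le R$ because distances never increase.
\end{proof}

\subsubsection{Total Update Time}

\begin{lemma}\label{lem:alarms}
A phase has $O(|S|^{1+1/h}\log nW)$ alarms.
\end{lemma}
\begin{proof}
For each alarm of the phase, choose one pair $(x,y)$ that passes the test. If the alarm occurs at time $t$, and $D$ was last set at time $\tau<t$, then
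\begin{equation}\label{eq:drop}
d_t(x,y)\le\delta_x(y)<\frac{D(x,y)}{8h}\le\frac{d_\tau(x,y)}{4h}.
\end{equation}
In particular $x\ne y$. For the analysis only, record the alarm as an edge $\{x,y\}$ of a graph $H_j$ on the vertex set $S$, where $2^j\le d_t(x,y)<2^{j+1}$. There are $O(\log nW)$ values of $j$. By Lemma~\ref{lem:moore}, it suffices to show that no $H_j$ has a cycle of at most $2h$ edges.

Suppose that $H_j$ has such a cycle. Let $\{x,y\}$ be the edge of the cycle that was recorded last, with $t$ and $\tau$ as above. Every alarm sets $D$, so each other edge of the cycle was recorded by time $\tau$, and its endpoints are at $d_\tau$-distance less than $2^{j+1}$. Therefore $d_\tau(x,y)<2h\cdot2^{j+1}\le4h\,d_t(x,y)$, which contradicts~\eqref{eq:drop}.
\end{proof}

\begin{lemma}\label{lem:time}
The total time of Algorithm~\ref{alg} is $\tilde O(k^{1+1/h}m^{1+o(1)})$.
\end{lemma}
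\begin{proof}
By Observation~\ref{obs:phases}, it suffices to consider one phase. We have $|S|=O(k\log n)$ and $|S|\le n\le m+1$. So the sampling, the first snapshot, and the SSSP structures take $\tilde O(km^{1+o(1)})$ time. In Line~\ref{line:test} we test only the pairs whose estimate has just changed. In Line~\ref{line:copy} we copy only the estimates that have changed since $D$ was last set, which we keep in a list. Both lines are thus paid for by the SSSP structures. What remains is one call to $\Static$ and one run of Dijkstra's algorithm per alarm, and there are $\tilde O(k^{1+1/h})$ alarms by Lemma~\ref{lem:alarms}.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output comes from $\Static$, so it has at most $k$ vertices. By Lemma~\ref{lem:ratio}, its approximation ratio is $(8\rho L)^z=O(\lambda^z)$. Write the bound of Lemma~\ref{lem:time} as $\tilde O(km\cdot k^{1/h}\gamma)$ with $\gamma=m^{o(1)}$. Since
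\[
k^{1/h}\gamma\le\gamma^2+k^{2/h}\le m^{o(1)}+k^{1/\lambda},
\]
the total update time is $\tilde O(km^{1+o(1)}+k^{1+1/\lambda}m)$. Dividing by $m\le n^2$ gives the amortized bound.
\end{proof}

\paragraph{Disconnected graphs.}
It remains to allow an arbitrary initial graph, for instance one without edges. Let $G^+$ be $G$ together with a path through all vertices whose edges have weight $M=\lceil 8\rho L\,n^2W\rceil+1$. This weight is polynomial in $n$, and we run the algorithm on $G^+$. If the optimum of $G$ is infinite, every solution is optimal. Otherwise it is at most $n^2W$, and the optimum of $G^+$ is no larger. The output then has cost less than $M$ in $G^+$. So no vertex uses an added edge to reach its center, and the output has the same cost in $G$.

To pay for the $n-1$ added edges, we start the algorithm only once $G$ has at least $n/2$ edges. Until then, $G$ has more than $n/2$ components. If $k\le n/2$, the optimum is infinite during this period, and we output any vertex. If $k>n/2$, we output $\Static(G^+)$ at every step of this period, in time $n^{1+o(1)}=O(k^{1+1/\lambda})$ per step. Thus Theorem~\ref{thm:main} holds for all graphs.

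\section{Incremental Bicriteria Approximation}\label{sec:bi}

If more than $k$ centers are allowed, the sample itself can serve as the next solution. Neither the alarms nor the static algorithm are then needed.

\paragraph{The algorithm.}
The first phase starts with a single vertex as $C$. At the start of a phase, we compute $R=\cost(C)$ and a nearest-center assignment $\sigma\colon V\to C$. The pair $(C,\sigma)$ is the output throughout the phase. If $C=V$, this output has cost zero and is final. Otherwise we let $S=\Sample(C,1/24)$, contract $S$ into a single source, and run one SSSP structure from it. The $\ell_z$-norm $\hat R$ of its estimates satisfies $\cost(S)\le\hat R\le2\cost(S)$, and we update $\hat R$ whenever an estimate changes. As soon as $\hat R\le R/2$, possibly before any further insertion, we start a new phase with $C\gets S$.

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
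Each new phase at least halves $R$, so there are $O(\log nW)$ phases by~\eqref{eq:range}. Each phase takes $m^{1+o(1)}$ time and adds $O(k\log n)$ centers. This gives the bounds on time and size.

As in the proof of Lemma~\ref{lem:ratio}, the conclusion of Lemma~\ref{lem:sample} holds in all phases with high probability. We use it with $\tau=t$, where every set is $1$-stable. Once time $t$ has been processed, either $C=V$ or $\hat R>R/2$. In the second case,
\[
\frac R4<\cost_t(S)\le2\opt_t+\frac R8,
\]
so $R<16\opt_t$. Since distances never increase,
\[
\cost_t(C)^z\le\sum_{v\in V}d_t(v,\sigma(v))^z\le R^z\le16^z\opt_t^z .
\]

For a disconnected graph we again run the algorithm on $G^+$, once $G$ has at least $n/2$ edges. Until then, we output $V$ with the identity assignment if $k>n/2$. If $k\le n/2$, the optimum is infinite during this period, and any single center will do.
\end{proof}

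\begin{thebibliography}{GMMO00}\small

\bibitem[ADD+93]{ADD93} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry}, 1993.

\bibitem[AV07]{AV07} D.~Arthur and S.~Vassilvitskii. $k$-means++: The advantages of careful seeding. \emph{SODA}, 2007.

\bibitem[BCF25]{BCF25} S.~Bhattacharya, M.~Costa, and E.~Farokhnejad. Fully dynamic $k$-median with near-optimal update time and recourse. \emph{STOC}, 2025.

\bibitem[BCG+24]{BCG24} S.~Bhattacharya, M.~Costa, N.~Garg, S.~Lattanzi, and N.~Parotsidis. Fully dynamic $k$-clustering with fast update time and small recourse. \emph{FOCS}, 2024.

\bibitem[BEHW87]{BEHW87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 1987.

\bibitem[BJWY20]{BJWY20} O.~Ben-Eliezer, R.~Jayaram, D.~P.~Woodruff, and E.~Yogev. A framework for adversarially robust streaming algorithms. \emph{PODS}, 2020.

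\bibitem[BKS12]{BKS12} S.~Baswana, S.~Khurana, and S.~Sarkar. Fully dynamic randomized algorithms for graph spanners. \emph{ACM Transactions on Algorithms}, 2012.

\bibitem[BMV+12]{BMV12} B.~Bahmani, B.~Moseley, A.~Vattani, R.~Kumar, and S.~Vassilvitskii. Scalable $k$-means++. \emph{PVLDB}, 2012.

\bibitem[CFG+24]{CFG24} E.~Cruciani, S.~Forster, G.~Goranci, Y.~Nazari, and A.~Skarlatos. Dynamic algorithms for $k$-center on graphs. \emph{SODA}, 2024.

\bibitem[CFS26]{CFS26} E.~Cruciani, S.~Forster, and A.~Skarlatos. Incremental $(k,z)$-clustering on graphs. \emph{ICALP}, 2026. Theorem numbers refer to arXiv:2602.08542.

\bibitem[DS26]{DS26} M.~Dupr\'e la Tour and D.~Saulpic. Faster and simpler greedy algorithm for $k$-median and $k$-means. \emph{ICALP}, 2026.

\bibitem[FL11]{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. \emph{STOC}, 2011.

\bibitem[FNRS26]{FNRS26} S.~Forster, Y.~Nazari, R.~Rao K.~N., and A.~Skarlatos. Faster randomized and deterministic $k$-clustering on graphs. arXiv:2607.07615, 2026.

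\bibitem[GMMO00]{GMMO00} S.~Guha, N.~Mishra, R.~Motwani, and L.~O'Callaghan. Clustering data streams. \emph{FOCS}, 2000.

\bibitem[JJLL25]{JJLL25} S.~H.-C.~Jiang, Y.~Jin, J.~Lou, and P.~Lu. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.

\bibitem[Liu25]{Liu25} Y.~P.~Liu. Incremental shortest paths in almost linear time via a modified interior point method. arXiv:2506.19207, 2025.

\bibitem[MP04]{MP04} R.~R.~Mettu and C.~G.~Plaxton. Optimal time bounds for approximate clustering. \emph{Machine Learning}, 2004.

\bibitem[Roz20]{Roz20} V.~Rozho\v{n}. Simple and sharp analysis of $k$-means$\|$. \emph{ICML}, 2020.

\bibitem[Tho05]{Tho05} M.~Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. \emph{SIAM Journal on Computing}, 2005.

\end{thebibliography}
\end{document}
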